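# The Price of Low Risk in the Kidney Exchange Game with Full Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mix and Match is a truthful 2-approximation for pairwise kidney exchange among $m$ hospitals, but a hospital's utility can have variance $\Omega(n^2)$ on $n$ vertices. Esfandiari and Kortsarz proposed to remove this risk. We ask what removing it costs under *full recourse*, where the mechanism arranges the exchanges between hospitals and each hospital matches its remaining patients as it likes.

Consider any mechanism that ignores vertex names, has variance $o(n^2)$, and lets a hospital gain only $o(n)$ by hiding vertices. We prove that among any three hospitals, one can veto nearly all exchanges between the other two, although none of its patients is compatible with theirs. If the mechanism is also anonymous, its approximation ratio is therefore at least $(m+2)/4$. Conversely, we give an anonymous truthful mechanism with variance at most $m^2$ and ratio $O(m^2)$. Its ratio is $O(m)$, the optimal order, when only $O(m)$ pairs of hospitals can trade.

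## 1 Introduction

A patient whose willing donor is incompatible can swap donors with another patient in the same position. Hospitals pool such patient-donor pairs to find more swaps. A hospital cares about its own patients, however, and may keep some pairs out of the pool.

The Mix and Match mechanism [1] removes this incentive and loses only a factor of 2 in the number of transplants. It splits the hospitals into two random sides and forbids exchanges between hospitals on the same side. One coin flip can thus decide all exchanges between two large hospitals. Esfandiari and Kortsarz [6] drew attention to this risk and showed how to keep every expected utility while making the variance constant.

Reducing the variance also changes the incentives. A hospital that can predict how many of its patients will come back unmatched can keep exactly that many partners for them at home. This leads to our question: *how much welfare must a mechanism give up to be both truthful and predictable?* For anonymous mechanisms, when hospitals control their internal exchanges, the loss grows from a factor of 2 to a factor at least linear in the number of hospitals.

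### 1.1 Notations and Definitions

An instance is a graph $G$ whose vertices are partitioned into sets $V_1,\dots,V_m$ owned by the agents. An edge is *internal* if its ends have the same owner, and *external* otherwise. We write $\nu(H)$ for the size of a maximum matching of $H$, and $\operatorname{def}(H)=|V(H)|-2\nu(H)$.

Each agent reports a subset of her vertices. The mechanism selects a possibly random matching of external edges of the reported graph. Each agent then takes a maximum matching of her remaining vertices, hidden or not. If the selected edges cover $S_i\subseteq V_i$, her utility is her number of matched vertices,
$$u_i=|V_i|-\operatorname{def}(G[V_i]-S_i).$$
The welfare is $\frac12\sum_i u_i$. A mechanism has ratio $\alpha$ if its expected welfare under truthful reports is always at least $\nu(G)/\alpha$. It is *truthful* if hiding never raises an agent's expected utility.

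We call this the game with *full recourse*. It differs from the game of [1,6] in one respect. There the mechanism may also prescribe internal edges, which the agent cannot undo. Here such edges are only advice, so truthfulness is a stronger requirement.

Vertices are labeled only by their owners. Throughout, mechanisms *ignore vertex names*: the output distribution commutes with isomorphisms that preserve owners. A mechanism is *anonymous* if this also holds for isomorphisms that permute the agents.

**Definition 1.** Fix $m$. A mechanism is *low-risk* if every truthful utility has variance $o(n^2)$, uniformly over instances with at most $n$ vertices. It is *nearly truthful* if the expected gain from hiding is $o(n)$, uniformly over these instances.

These conditions are much weaker than the constant variance and the $O(\log m)$ gain considered in [6].

### 1.2 Related Work

The game goes back to Sönmez and Ünver [10] and Ashlagi and Roth [2]. Ashlagi et al. [1] introduced Mix and Match, proved a deterministic lower bound of 2, and identified odd cycles of agents as the obstacle to extending their two-agent mechanism. Caragiannis et al. [3] gave a randomized $3/2$-approximation for two agents. We know of no published lower bound above 2 for this game. As in [1,10], our contradictions come from instances in which the agents' deviations promise them more than any matching can deliver.

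The closest work is that of Esfandiari and Kortsarz [6]. They propose a 2-approximation with variance $2+\epsilon$, and a deterministic version with additive gain $2\lceil\log_2m\rceil$. Their incentive analysis does not account for matching hidden vertices to reported vertices that come back unmatched. Example 1 shows that this omission matters.

Procaccia et al. [9] study the tradeoff between approximation and variance in facility location. Dughmi and Peres [4] remove the agents' risk by payments, which are unavailable here. That proportional rationing invites exaggeration, while equal rationing does not, is familiar from Sprumont's work [11]. Our mechanism uses equal rationing in the form of Fujishige's lexicographically optimal base [7].

### 1.3 Our Results

Our main theorem, proved in Sections 2 and 3, says that low risk forces the mechanism to give a veto to an unrelated hospital. It assumes nothing about efficiency or running time, and it allows the mechanism to break internal matchings.

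**Theorem 1.** *Let $F$ be a low-risk, nearly truthful mechanism for $m\ge3$ agents with full recourse that ignores vertex names. Fix three agents and $\delta\in(0,1)$. For each integer $W$, fix a possibly empty graph $B_W$ on $O(W)$ vertices owned by the other agents.*

*For infinitely many $W$, there are an ordering $i,j,k$ of the three agents and a graph $H$ on at most $(4+\delta)W$ vertices, all owned by $k$, with the following property. On the disjoint union of $B_W$, $H$, and a matching of $W$ edges between $i$ and $j$, the mechanism selects fewer than $\delta W$ of these $W$ edges in expectation.*

In particular, such a mechanism has no finite ratio if agents without external edges have no influence on the others. An anonymous mechanism cannot aim a veto at one pair among many identical pairs, which gives the next theorem.

**Theorem 2.** *With full recourse and $m\ge3$, every anonymous, low-risk, nearly truthful mechanism has ratio at least $(m+2)/4$. This holds even on instances where each agent has edges to at most one other agent.*

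Mix and Match with a random tie-breaking order is anonymous, and it remains a truthful 2-approximation under full recourse (Remark 1). Thus the loss in Theorem 2 is due to the risk requirement. In Section 4 we show that vetoes also suffice.

**Theorem 3.** *With full recourse and $m\ge3$, there is an anonymous truthful mechanism in which every utility has variance at most $m^2$. On instances where at most $e$ pairs of agents are joined by an edge, its ratio is at most $\max\{12e+1,\,6m+6\}$.*

The best ratio of an anonymous low-risk truthful mechanism is therefore $\Theta(m)$ on instances with $e\le m$. In general it lies between $\Omega(m)$ and $O(m^2)$. We leave open whether Theorem 2 holds without anonymity, or when prescribed internal edges are binding.

## 2 A limit game with no truthful mechanism

We first show how a predictable outcome can be exploited.

**Example 1.** Agent 1 owns a set $A$ of $2w$ vertices, joined by a perfect matching to the $2w$ vertices of agent 2. She owns $w$ further vertices, each adjacent to all of $A$. Let $X$ be the number of selected external edges, which is also the utility of agent 2. The utility of agent 1 is $3w-|X-w|$.

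Under Mix and Match, $X$ is uniform on $\{0,w\}$ if she is truthful, and uniform on $\{0,2w\}$ if she reports only $A$. Hiding does not help. The randomized mechanism of [6] keeps the mean of $X$ and reduces its variance to at most $2+\epsilon$. Truth then gives her at most $5w/2$ in expectation, while hiding gives $3w-O(1)$. The deterministic mechanism of [6] behaves in the same way up to $O(\log m)$. This deviation reports no internal edge, so it also works when internal edges are binding.

To rule out all mechanisms, we pass to a continuous game with players $1,2,3$. In Section 3, a counterexample to Theorem 1 will yield a mechanism for this game.

Each pair of players has its own copy of the real line, whose points represent disjoint external edges. A *class* is a finite union of bounded half-open intervals with rational endpoints on these lines. Its total length is $|E|$. An outcome $x$ is a measure, and $x(E)$ is the selected amount of $E$.

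A *type* $t$ of a player consists of a class $D(t)$ on her two lines, which she *exposes*, and a *loss* $t(x)$. The loss is a sum of terms of the forms
$$|x(E)-p|,\qquad (p-x(E))^+,\qquad |x(A)-x(B)|,$$
where $p\in[0,|E|]$ is real and $|A|=|B|$. The classes named in the terms partition $D(t)$. We do not write the vanishing terms $(0-x(E))^+$. Unless stated otherwise, a type exposes only the classes in its written terms. We put $w(E)=|E|-x(E)$, which is the first form with $p=|E|$.

In a profile of three types, a point is *active* if both players of its line expose it. Two active points lie in the same *cell* if they are on the same line and in the same named class of each of these two players.

**Definition 2.** A *limit mechanism* assigns a random outcome to each profile. Its density lies in $[0,1]$, is constant on each cell, and is zero at inactive points. We require the following.

- **(L1)** A player cannot lower her expected loss by reporting another type that activates no new point. We say that she *imitates* this type.
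- **(L2)** In each profile, each player's loss is almost surely constant.
- **(L3)** Translating both types on one line by the same rational number translates the outcome.
- **(L4)** For each pair of players and each type of the third, there is $\lambda\in[\delta,1]$ with the following property. If both have the same type $t$, and $D(t)$ is an interval on their line, then $\mathbb E\,t(x)$ is at most the loss of $t$ at constant density $\lambda$.

We show that no limit mechanism exists. Below, $\{i,j,k\}=\{1,2,3\}$, and equalities between random variables hold almost surely. The first lemma lets a player obtain an exact amount from a partner who wants more.

**Lemma 1.** *Fix types $t_i,t_j$ such that $t_j$ contains the term $w(Y)$ for an interval $Y$ on line $jk$. Suppose that, when $k$ has type $w(Y)$, the expected sum of the other terms of $t_j$ is at most $K$ below its value at $x=0$. Let $0<c\le\delta|Y|-K$. Then $k$ has types for which $Y$ is the active part of her lines and $\mathbb E|x(Y)-c|$ is arbitrarily small.*

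*Proof.* When $k$ has type $w(Y)$, the amount $x(Y)$ is a constant $x_0$ by (L2). By imitating $w(Y)$, player $j$ obtains $\mathbb E\,x(Y)\ge\delta|Y|$, by (L4). Hence $x_0\ge\delta|Y|-K\ge c$.

Take an interval $R$ on line $jk$, disjoint from $D(t_j)$, with $|R|\ge|Y|/\delta$. Take $\lambda$ from (L4) for the pair $j,k$ and the type $t_i$. For $p\in\lambda\mathbb Q\cap[0,|Y|]$, let $Z\subseteq R$ be an interval of length $p/\lambda$. Define three types:

- $s_p$ exposes $Y\cup R$ and has loss $|x(Y\cup Z)-p|$.
- $r$ exposes $R$ and has loss $|x(Z)-p|$.
- $t^*$ exposes $D(t_j)\cup R$ and has loss $w(Y)+|x(Z)-p|$.

We list the types of $j,k$ in this order. Let $X_p$ be $x(Y)$ in $(t_j,s_p)$. We claim that $\mathbb EX_p\le p$.

In $(r,r)$ we have $x(Z)=p$ by (L4). The same holds in $(t^*,r)$, because $Y$ is inactive and $j$ can imitate $r$. So in $(t^*,s_p)$ player $k$ can obtain zero loss by imitating $r$. Hence $x(Y)+x(Z)=p$ there, and the loss of $j$ is $|Y|$. Imitating $t_j$ would give her expected loss $|Y|-\mathbb EX_p+p$. The claim follows.

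By (L2), $\eta_p=|X_p-p|$ is constant. If $\eta_p>0$, the claim shows that $X_p=p+\eta_p$ has probability at most $1/2$. For an allowed value $p'=p-d$ with $d>0$, type $s_{p'}$ can imitate $s_p$. Therefore
$$\eta_{p'}\le\mathbb E|X_p-p'|\le\tfrac12(\eta_p+d)+\tfrac12|\eta_p-d|=\max\{\eta_p,d\}.$$
Fix $h>0$ and start with $p$ within $h$ of $x_0$. Imitating $w(Y)$ gives $\eta_p\le h$. Decrease $p$ in steps of at most $h$ until it is within $h$ of $c$. Then $\mathbb E|X_p-c|\le2h$. ∎

Put $\Lambda=\lceil8/\delta\rceil$ and $N=\lceil(\Lambda+2)/\delta\rceil$. Let $Y_{ij}=Y_{ji}$ be the interval $[0,N)$ on line $ij$. Let $I_k$ consist of the copies of $[(2k-1)N,2kN)$ on the two lines of $k$, and let $J_k$ consist of the copies of $[2kN,(2k+1)N)$.

For $c\in\{1,2\}$, the *capacity type* $\tau_k(c)$ exposes $Y_{ik}\cup Y_{jk}\cup I_k\cup J_k$ and has loss
$$|x(Y_{ik}\cup Y_{jk})-c|+w(I_k).$$
Suppose that $k$ has this type and $I_k$ is inactive. Write $y_i=x(Y_{ik})$ and $y_j=x(Y_{jk})$. Since $k$ may expose nothing, $\mathbb E|y_i+y_j-c|\le c$, and so
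$$\mathbb E(y_i+y_j)\le4. \tag{1}$$
If Lemma 1 applies with $Y=Y_{jk}$ and $K\le\Lambda$, then (L1) gives $y_i+y_j=c$. In that case we say that $k$ is *full*.

In particular, $k$ is full when the others have types $w(Y_{ik})$ and $w(Y_{jk})$. Then $y_i$ is a constant $\sigma_{ik}(c)$, which we call the *share of $i$ at $k$*, and
$$\sigma_{ik}(c)+\sigma_{jk}(c)=c. \tag{2}$$

The next lemma says that $j$ cannot buy a larger share by trading with her competitor $i$. For an interval $S$ on line $ij$, put $\varphi_i^S=w(Y_{ik})+w(S)$.

**Lemma 2.** *Let $k$ have type $\tau_k(c)$, and let $i$ have type $\varphi_i^S$ with $|S|\ge2$. For every type of $j$ that activates nothing on line $jk$ outside $Y_{jk}$, we have $\mathbb Ey_j\le\sigma_{jk}(c)$.*

*Proof.* We list the types of $i,j$ in this order. Let $t^0$ expose $Y_{jk}\cup S$ and have loss $w(Y_{jk})$. In $(\varphi_i^S,t^0)$ the amount $y_j$ is a constant $\mu$. Type $t^0$ can imitate every type in the statement, so all of them have $\mathbb Ey_j\le\mu$. It suffices to show that $\mu\le\sigma_{jk}(c)$.

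Split $S$ into equal halves $A,B$. A prime will denote translation by $|S|$ on line $ij$. Let $t$ expose $Y_{jk}\cup S\cup S'$ and have loss
$$w(Y_{jk})+|x(A)-x(B)|+(1-x(A'))^+ .$$
Whenever $j$ has type $t$ or $t'$ below, $k$ is full, with $K=1$.

In $(\varphi_i^S,t^0)$ the interval $S$ is one cell, so $x(A)=x(B)$. Since $t$ can imitate $t^0$, in $(\varphi_i^S,t)$ we have
$$\mathbb Ey_j-\mathbb E|x(A)-x(B)|\ge\mu\ge\mathbb Ey_j.$$
By (L2) and fullness, this profile satisfies
$$y_j=\mu,\qquad y_i=c-\mu,\qquad x(A)=x(B)=T \tag{3}$$
for a constant $T$.

We show that $T=0$. Consider the type of $i$ given by
$$t^*=|y_i-(c-\mu)|+|x(A)-T|+|x(B\cup A')-T|.$$
In $(t^*,t')$ the interval $S$ is inactive, so her loss is at least $T$. By (3) and (L3), she attains $T$ by imitating $\varphi_i^{S'}$. Hence $x(A')=T$, $y_i=c-\mu$ and $y_j=\mu$ in this profile. It follows that in $(t^*,t)$ player $j$ can obtain loss $N-\mu+(1-T)^+$ by imitating $t'$.

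In $(t^*,t)$ player $i$ can obtain zero loss by imitating $\varphi_i^S$. Hence $y_j=\mu$ and $x(A)-x(B)=x(A')$ there. The loss of $j$ is then
$$N-\mu+x(A')+(1-x(A'))^+\ge N-\mu+1.$$
Comparing the two losses gives $T=0$.

Thus in $(\varphi_i^S,t)$ player $i$ receives only $c-\mu$ in total. Suppose she imitates $w(Y_{ik})$. In the resulting profile $\mathbb Ey_j\le\sigma_{jk}(c)$, since against $w(Y_{ik})$ the type $w(Y_{jk})$ can imitate $t$. As $k$ is full, $i$ receives at least $c-\sigma_{jk}(c)$ in expectation. Now (L1) gives $\mu\le\sigma_{jk}(c)$. ∎

We can now compare the shares at the two ends of a line.

**Lemma 3.** *Let $a,c\in\{1,2\}$. If $\sigma_{ik}(c)\le a$, then $\sigma_{ik}(c)\le\sigma_{ki}(a)$.*

*Proof.* Write $\sigma=\sigma_{ik}(c)$. Player $k$ has type $\tau_k(c)$ throughout, and we list the types of $i,j$. Consider
$$\bigl(\tau_i(a),\ w(Y_{ij})+w(Y_{jk})\bigr). \tag{4}$$
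Both $i$ and $k$ are full, with $K=4$ by (1). So the amounts on $Y_{ik},Y_{ij},Y_{jk}$ are $y$, $z=a-y$ and $c-y$, where $y$ is constant by (L2) for $j$. Apply Lemma 2 with $i$ as the capacity player and $S=Y_{jk}$. It gives $y\le\sigma_{ki}(a)$. It remains to show that $y\ge\sigma$, so suppose that $y<\sigma$.

First consider $(\varphi_i^S,\varphi_j^S)$ for an interval $S$ of length $\Lambda$ on line $ij$. Here $k$ is full, with $K=\Lambda$. By (L2), the amounts $y_i$, $y_j$ and $X=x(S)$ are constant. Applying Lemma 2 to both $i$ and $j$, and using (2), gives $y_i=\sigma$.

In this profile, player $i$ can obtain an amount arbitrarily close to 4 on $S$, by Lemma 1 with $Y=S$ and $K=4$. Hence $X+\sigma\ge4$, and so $X\ge2\ge z$. The density on $S$ is $X/\Lambda$ wherever $S$ is placed, by (L3).

Since $0<\sigma-y\le z$, we can place $S$ inside $I_i\cup J_i$ so that $Z=S\cap I_i$ receives an amount $f=X|Z|/\Lambda$ with
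$$z-(\sigma-y)<f\le z. \tag{5}$$
Let $t^*$ be the type of $j$ that exposes $Y_{ij}\cup S\cup Y_{jk}$ and has loss
$$|x(Y_{ij}\cup Z)-f|+w(Y_{jk}).$$
Whenever $j$ has this type below, $k$ is full, with $K=2$.

In $(\varphi_i^S,t^*)$ player $j$ can imitate $\varphi_j^S$ and obtain $x(Z)=f$ and $y_j=c-\sigma$. By Lemma 2, $\mathbb Ey_j\le c-\sigma$ in this profile. Hence (L1), (L2) and fullness give $x(Z)=f$ and $y_i=\sigma$ there.

Finally consider $(\tau_i(a),t^*)$. Call $t(0)-t(x)$ the *benefit* of a player of type $t$. By imitating $\varphi_i^S$, player $i$ obtains benefit $f+\sigma$, since $\sigma\le a$. By moving to (4), player $j$ obtains benefit $2f-z+c-y$. By (5), these two numbers sum to more than $2f+c$. In every outcome, however, the two benefits are at most
$$x(Y_{ij})+y_i+x(Z)\qquad\text{and}\qquad 2f-x(Y_{ij})-x(Z)+y_j.$$
These bounds sum to $2f+c$, contradicting (L1). ∎

**Lemma 4.** *There is no limit mechanism.*

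*Proof.* Lemma 3 with $a=c=2$ gives $\sigma_{ik}(2)=\sigma_{ki}(2)$ for every pair. The three equations (2) then force all these shares to equal 1. Lemma 3 with $a=1$ and $c=2$ now gives $\sigma_{21}(1)\ge1$ and $\sigma_{31}(1)\ge1$. By (2), their sum is 1, a contradiction. ∎

## 3 Vetoes and a linear lower bound

In the limit game a player may change her loss function, whereas a hospital can only hide vertices. We bridge this gap by giving each hospital a stock of dormant subgraphs that she can switch on by hiding. Her loss is bounded and essentially decreases with her stock, so for some stock size, spending one unit costs almost nothing. This is the usual Følner averaging argument.

Fix a finite set $\mathcal T$ of types and an integer $b\ge\max_{t\in\mathcal T}|D(t)|$. Let $s$ be a multiple of the denominators of all interval endpoints in $\mathcal T$. Cut each line into steps of length $1/s$, and represent the steps by disjoint external edges. We call their ends *ports*. In addition, join each pair of players by $W$ disjoint *dummy* edges.

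The *hub* of a term is the following graph:

- For $|x(E)-p|$, it is an independent set of $\lfloor s(|E|-p)\rfloor$ vertices.
- For $(p-x(E))^+$, it is a clique of that size.
- For $|x(A)-x(B)|$, it is a complete bipartite graph with $s|A|$ vertices on each side.

To *wire* a port $v$ to a set of vertices, add a private path $v,v',v''$ and join $v''$ to the whole set.

For a type $t$ and an integer $d\ge0$, the player's graph $H(t,d)$ consists of four parts.

1. Her $2W$ ends of dummy edges, completely joined to a clique on $2W$ further vertices.
2. Her ports in $D(t)$, and one *live* hub for each term of $t$. The ports of $E$ are wired to the hub. For the third form, those of $A$ are wired to one side and those of $B$ to the other.
3. A set of $dbs$ *spare* ports. Each has a private pendant neighbor and no external edge.
4. For each term of each of her types in $\mathcal T$, a set of $d$ *dormant* copies of its hub. Each vertex of a dormant hub has a private pendant neighbor. All ports from parts 2 and 3 are wired to each dormant hub, separately to each side for the third form.

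For a profile $\mathbf t$ and $\mathbf d=(d_1,d_2,d_3)$, let $G(\mathbf t,\mathbf d)$ consist of $B_W$, the graphs $H(t_i,d_i)$, and the external edges whose two ends are present. Let $\mathbf e_i$ be the $i$-th unit vector.

**Lemma 5.** *(a) Select any set of external edges, and let $s\,x(E)$ be the number selected in $E$. A player with graph $H(t,d)$ is left with $s\,t(x)+O(1)$ unmatched vertices.*

*(b) Suppose that $\mathbf t'$ differs from $\mathbf t$ at most in the type of $i$ and activates no new point. By hiding vertices, $i$ can turn $G(\mathbf t,\mathbf d+\mathbf e_i)$ into a copy of $G(\mathbf t',\mathbf d)$ in which every active step is represented by its original edge.*

*Proof.* (a) Part 1 leaves at most one vertex unmatched, whichever dummy edges are selected. For the rest, recall that deleting a vertex of degree one together with its neighbor preserves the deficiency.

This rule removes the spare ports and dormant hubs with their pendant neighbors, and then all dormant wires. In a live wire, it removes $v',v''$ if $v$ is externally matched, and $v,v'$ otherwise. Each live hub, or side of a hub, is now completely joined to an independent set with one vertex for each unselected port of its class. The resulting graphs are disjoint. Up to $O(1)$, their deficiencies are $s|x(E)-p|$, $s(p-x(E))^+$ and $s|x(A)-x(B)|$, respectively.

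(b) The player hides her live hubs and their wires. Of her ports in part 2, she keeps those that are active in $\mathbf t'$. She takes $bs$ spare ports and hides their pendant neighbors. She keeps as many of these ports as $t'_i$ has inactive ports, and hides the rest. All wires of hidden ports are hidden too.

For each term of $t'_i$, she makes one dormant hub live by hiding its pendant vertices and its unwanted wires. For each of the other terms in part 4, she hides one dormant hub with its pendant vertices and wires. What remains is $H(t'_i,d_i)$, with the required external edges. ∎

Part (a) also applies after a deviation, since the player is free to rematch all her remaining vertices. This is where full recourse is used.

*Proof (of Theorem 1).* Suppose that the conclusion fails. Then for all large $W$, all orderings and all allowed $H$, at least $\delta W$ edges are selected in expectation. We construct a limit mechanism.

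Fix $\mathcal T$ and an integer $L$, and consider stocks $d\le L$. Parts 2–4 have $O(s)$ vertices, with a constant depending on $\mathcal T$ and $L$. We can therefore choose $s=\Theta(W)$ so that they have at most $\delta W$ vertices. Below, $o(1)$ refers to $W\to\infty$.

Run $F$ on $G(\mathbf t,\mathbf d)$. Define the outcome $x(\mathbf t,\mathbf d)$ by giving each cell a density equal to its fraction of selected edges. Any permutation of the edges of a cell extends to an automorphism of the instance. Given their number, the selected edges of a cell are thus a uniformly random subset. So replacing the actual counts by $x(\mathbf t,\mathbf d)$ changes each loss in $\mathcal T$ by $O(s^{-1/2})$ in mean.

By Lemma 5(a) and low risk, each player's loss has variance $o(1)$. Translated profiles give isomorphic instances. This establishes (L2) approximately and (L3) exactly, for profiles from $\mathcal T$.

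Next let $\ell_i(\mathbf t,\mathbf d)=\mathbb E\,t_i(x(\mathbf t,\mathbf d))$. For $\mathbf t'$ as in Lemma 5(b), near truthfulness gives
$$\ell_i(\mathbf t,\mathbf d+\mathbf e_i)\le\mathbb E\,t_i(x(\mathbf t',\mathbf d))+o(1). \tag{6}$$
Taking $\mathbf t'=\mathbf t$ shows that each difference $\ell_i(\mathbf t,\mathbf d)-\ell_i(\mathbf t,\mathbf d+\mathbf e_i)$ is at least $-o(1)$.

Sum these differences over $i$, $\mathbf t$ and $\mathbf d\in\{0,\dots,L-1\}^3$. The sum telescopes to $O(L^2)$, with a constant depending only on $\mathcal T$. Hence for some $\mathbf d$ all the differences are at most $O(1/L)+o(1)$. Fix this $\mathbf d$. By (6), property (L1) holds with the same error.

For (L4), let $i$ and $j$ have the same type $t$, with $D(t)$ an interval on their line. Let their *bare reports* consist of the ports of $D(t)$ and the ends of $W-s|D(t)|$ dummy edges between them. The two bare reports form a matching of $W$ edges, and they leave $H(t_k,d_k)$ without external edges.

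By assumption, $F$ selects $\lambda W$ of these edges in expectation, with $\lambda\ge\delta$. The value $\lambda$ does not depend on $t$. The number selected is the utility of $i$ in this instance, so it has standard deviation $o(W)$. All $W$ edges are symmetric, so every class $E$ named in $t$ receives $\lambda|E|$ up to a mean error of $o(1)$.

Let $\ell$ be the loss of $t$ at density $\lambda$. Replace the bare report of $i$ by $H(t,d_i)$. She can hide back down to it, so $\mathbb E\,t(x)\le\ell+o(1)$ in the new instance. Now replace the bare report of $j$ by $H(t,d_j)$. She too can hide back down, and her loss is the same function $t$. Thus $\mathbb E\,t(x)\le\ell+o(1)$ in $G(\mathbf t,\mathbf d)$ as well.

For every finite $\mathcal T$ and every $\eta>0$, we have obtained outcome distributions satisfying (L1)–(L4) on $\mathcal T$ up to $\eta$. For each profile, these distributions lie in the compact space of probability measures on a fixed finite-dimensional cube. The numbers $\lambda$ lie in $[\delta,1]$. By Tychonoff's theorem, a subnet converges as $\mathcal T$ grows and $\eta\to0$. Each requirement is a closed condition on finitely many coordinates, so the limit is a limit mechanism. This contradicts Lemma 4. ∎

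*Proof (of Theorem 2).* Let $h=\lfloor(m-1)/2\rfloor$. Among the agents other than $1,2,3$, form $h-1$ disjoint pairs. Let $B_W$ join each of these pairs by a matching of $W$ edges.

The instance given by Theorem 1 consists of $h$ such matchings and the graph $H$. By anonymity, fewer than $\delta W$ edges are selected from each matching in expectation. Since $\nu(H)\le(2+\delta/2)W$, the ratio is at least
$$\frac{hW+\nu(H)}{h\delta W+\nu(H)}\ge\frac{h+2+\delta/2}{h\delta+2+\delta/2}.$$
Letting $\delta\to0$ gives $1+h/2\ge(m+2)/4$. ∎

## 4 An anonymous truthful mechanism with small variance

The mechanism gives each pair a quota, which a third agent with a large internal matching reduces to zero. All remaining conflicts then involve one agent, and we settle them by equal rationing.

Let $g_i=\nu(G[V_i])$ and $g=\max_ig_i$. Call $S\subseteq V_i$ *free* if some maximum matching of $G[V_i]$ avoids it. The free sets form a matroid, the dual of the matching matroid. Let $\rho_i$ be its rank function. An external matching is *admissible* if every $S_i$ is free, in which case $u_i=2g_i+|S_i|$. For every external matching,
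$$u_i\le2g_i+\rho_i(S_i). \tag{7}$$
Indeed, suppose that $\nu(G[V_i]-S_i)=g_i-d$. Then $d$ augmentations give a maximum matching that covers at most $2d$ vertices of $S_i$, so $\rho_i(S_i)\ge|S_i|-2d$.

Let $r_{ij}$ be the maximum size of a matching between $V_i$ and $V_j$, and let $\gamma_{ij}=\max_{k\ne i,j}g_k$. Let $M\in\{m,m+1\}$ be odd. Give the agents distinct uniformly random labels modulo $M$. Let $\pi_{ij}\in\{0,\dots,M-1\}$ be the sum of the labels of $i$ and $j$ modulo $M$. Define
$$s_{ij}=\left\lceil\frac{(r_{ij}-8\gamma_{ij})^+}{6}\right\rceil,\qquad q_{ij}=\left\lfloor\frac{s_{ij}+\pi_{ij}}M\right\rfloor .$$
Each $\pi_{ij}$ is uniform, so the quota $q_{ij}$ has mean $s_{ij}/M$. For fixed $i$ the $\pi_{ij}$ are distinct. Hence for every integer $s\ge0$,
$$\sum_{j:\,s_{ij}\le s}q_{ij}\le\sum_{\pi=0}^{M-1}\left\lfloor\frac{s+\pi}M\right\rfloor=s. \tag{8}$$

Call a pair *tight* if $s_{ij}>0$ and $r_{ij}\le8g+2s_{ij}-2$. A tight pair also has $r_{ij}\ge8\gamma_{ij}+6s_{ij}-5$, and therefore $1\le s_{ij}\le2(g-\gamma_{ij})$. So it contains every agent $l$ with $g_l=g$, and it satisfies $s_{ij}\le2g$ and $r_{ij}\le12g$.

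**Lemma 6.** *Every admissible matching that uses only tight pairs and respects their quotas extends to an admissible matching with exactly $q_{ij}$ edges on each other pair.*

*Proof.* For each agent, reserve a maximum internal matching that avoids the given edges. By (8), she has now used at most $4g$ vertices. Fill the other quotas one edge at a time, in increasing order of $s_{ij}$. Before an edge of the pair $ij$ is added, each of the two agents has used at most $s_{ij}-1$ further vertices, again by (8). At most $8g+2s_{ij}-2<r_{ij}$ vertices are blocked, so an edge is available. ∎

The *leader* $a$ is an agent with $g_a=g$, with ties broken by label. A *star* is an admissible matching all of whose edges meet $V_a$. For a set $Q$ of other agents, let $f(Q)$ be the maximum size of a star between $a$ and $Q$.

**Lemma 7.** *The function $f$ is submodular. The vectors that count the edges of a star at each other agent are exactly the integer points of $P=\{y\ge0: y(Q)\le f(Q)\text{ for all }Q\}$.*

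*Proof.* Let $E_j$ be the set of edges between $V_a$ and $V_j$. Extend each $\rho_i$ to sets of external edges by taking the rank of their ends in $V_i$. Edmonds' matroid intersection theorem [5] gives
$$f(Q)=\min_{A\subseteq\bigcup_jE_j}\Bigl(\rho_a(A)+\sum_{j\in Q}\rho_j(E_j\setminus A)\Bigr).$$
The expression is submodular in the pair $(Q,A)$, so $f$ is submodular. Now truncate each $\rho_j$ at an integer $y_j$. By the same theorem, the largest star with counts at most $y$ has size $\min_Q(f(Q)+\sum_{j\notin Q}y_j)$. This equals $\sum_jy_j$ exactly when $y\in P$. ∎

Call $Q$ *saturated* by $x$ if $x(Q)=f(Q)$. The mechanism has three steps.

1. Starting from $x=0$, raise all coordinates at the same speed. Freeze $x_j$ when it reaches $q_{aj}$ or when $j$ lies in a saturated set. The result is a base, that is, a maximal point, of the integral polymatroid $P\cap\{y:y_j\le q_{aj}\text{ for all }j\}$.
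2. Choose a random integer base $y$ with mean $x$ and $\lfloor x\rfloor\le y\le\lceil x\rceil$. This is possible because an integral base polytope intersected with an integer box is integral [5].
3. Take a star with counts $y$, keep its edges on tight pairs, and apply Lemma 6.

Since $y$ is maximal, the leader's final counts are $y$. Every pair without the leader receives its quota. We make all unspecified choices after a uniformly random renaming of agents and vertices, so the mechanism is anonymous.

*Proof (of Theorem 3).* We prove truthfulness for each fixed labeling. Primes refer to the instance after agent $i$ hides vertices. For all $j$ we have $q'_{ij}\le q_{ij}$, since $\gamma_{ij}$ is unchanged.

Suppose that $i$ is the leader. In any outcome of the deviation, keep a largest set of her edges whose ends are free in her true graph. These edges form a star within the true quotas. The truthful outcome is a largest such star, so by (7) she does not gain.

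Suppose that $i$ is not the leader. Then the leader does not change, $f'(Q)=f(Q)$ whenever $i\notin Q$, and $q'_{al}\ge q_{al}$ for $l\ne i$. Let $z$ agree with $x'$, except that $z_i$ is the expected true rank of her ends of the leader's edges. Then $z_i\le x'_i\le q_{ai}$, and $z\in P$ by Lemma 7. By (7) and subadditivity of the rank, it suffices to show that $z_i\le x_i$.

Suppose that $z_i>x_i$. Then $x_i<q_{ai}$, so $i$ lies in a set $Q$ saturated by $x$ on which $x_l\le x_i$. Let $T$ be the union of all sets saturated by $x'$, with respect to $f'$, on which $x'_l\le x_i$. By submodularity $T$ is saturated. It does not contain $i$, so $z(T)=f(T)$.

Every $l\in Q\setminus T$ other than $i$ has either $x'_l>x_i$ or $x'_l=q'_{al}$. In both cases $z_l\ge x_l$. Hence $z(Q\setminus T)>x(Q\setminus T)$. This contradicts
$$z(Q\setminus T)\le f(Q\cup T)-f(T)\le f(Q)-f(Q\cap T)\le x(Q\setminus T).$$

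We next bound the variance. Each quota takes at most two consecutive values. First suppose that only one agent attains $g$. The preceding argument, with $f'=f$ and $z=x'$, shows that raising one quota by 1 raises no other coordinate of $x$. It raises its own coordinate by at most 1 and does not lower the total. So each coordinate, and the total, moves by at most 1. Allowing for rounding and for the other quotas, each utility lies in an interval of length at most $(m-1)+2+(m-2)<2m$.

If several agents attain $g$, at most one pair is tight. Whoever leads, this pair receives the smaller of its quota and the size of its largest admissible matching. The count on every pair then varies by at most 1. In both cases the variance is at most $m^2$.

Finally, let $\Sigma$ be the sum of $s_{ij}$ over the pairs that are not tight. The expected welfare is at least $\sum_ig_i+\Sigma/M$. Tight pairs have $r_{ij}\le12g$, and all pairs have $r_{ij}\le8g+6s_{ij}$. Therefore
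$$\nu(G)\le\sum_ig_i+\sum_{i<j}r_{ij}\le(12e+1)\sum_ig_i+6\Sigma,$$
which gives the stated ratio. ∎

**Remark 1.** Mix and Match is truthful under full recourse. For fixed sides, it selects a largest admissible matching across the cut, breaking ties serially on one side and then on the other. For a set $Q$ of agents on one side, let $f(Q)$ be the most edges that an admissible matching across the cut can give them. The proof of Lemma 7 applies to each side.

Kundu and Lawler [8] show that, for common independent sets $I,J$ of two matroids, some common independent set spans $I$ in the first matroid and $J$ in the second. Hence both sides attain their serial optima simultaneously. Agent $i$ thus receives $f(Q\cup\{i\})-f(Q)$ edges, where $Q$ is the set of her predecessors on her side. If she hides vertices, the agents in $Q$ still receive $f(Q)$ edges. The true rank of her matched ends is then at most $f(Q\cup\{i\})-f(Q)$, and by (7) she does not gain.

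## References

1. I. Ashlagi, F. Fischer, I. A. Kash, A. D. Procaccia. Mix and match: A strategyproof mechanism for multi-hospital kidney exchange. *Games and Economic Behavior* 91:284–296, 2015. arXiv:1006.1881.
2. I. Ashlagi, A. E. Roth. Individual rationality and participation in large scale, multi-hospital kidney exchange. *EC*, 2011.
3. I. Caragiannis, A. Filos-Ratsikas, A. D. Procaccia. An improved 2-agent kidney exchange mechanism. *WINE*, 2011.
4. S. Dughmi, Y. Peres. Mechanisms for risk averse agents, without loss. Preprint, 2012.
5. J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.
6. H. Esfandiari, G. Kortsarz. Low-risk mechanisms for the kidney exchange game. arXiv:1507.02746, 2015.
7. S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research* 5, 1980.
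8. S. Kundu, E. L. Lawler. A matroid generalization of a theorem of Mendelsohn and Dulmage. *Discrete Mathematics* 4, 1973.
9. A. D. Procaccia, D. Wajc, H. Zhang. Approximation-variance tradeoffs in facility location games. *AAAI*, 2018.
10. T. Sönmez, M. U. Ünver. Market design for kidney exchange. In *The Handbook of Market Design*, 2013.
11. Y. Sprumont. The division problem with single-peaked preferences: A characterization of the uniform allocation rule. *Econometrica* 59, 1991.
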